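\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\ME}{\mathit{ME}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Orthogonal frames in the energy landscape of\\ spherical spin glasses of degree at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spherical mixed $p$-spin model without external field has exponentially many nearly orthogonal configurations near its maximum energy. We ask how many can be exactly orthogonal. For mixtures with no external field and no $2$-spin term, and for every $\alpha\in(0,1]$, we compute the limit of the highest energy level reached by $\alpha N$ pairwise orthogonal configurations. It is given by a Parisi-type formula in which the Parisi PDE is replaced by a controlled flow of singular values. For the same mixtures we deduce that the largest orthogonal family within $\eta N$ of the maximum has $(1+o(1))\eta N/\kappa$ elements, as $N\to\infty$ and then $\eta\to0$, where $\kappa$ is an explicit functional of the Parisi measure at zero temperature. In the pure $p$-spin model, the fraction of the maximum energy retained by the best orthogonal basis tends to $1/\sqrt2$ as $N\to\infty$ and then $p\to\infty$.
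\end{abstract}

\section{Introduction and main results}

This paper concerns the arrangement of the high points of a random function on a high dimensional sphere. In how many mutually orthogonal directions can the function be close to its maximum? How large can it be on every vector of an orthogonal basis?

For a quadratic form, both answers can be read off the spectrum. Random polynomials of higher degree have no spectral theorem, and we show that for them the answers are given by a variational principle of Parisi type.

Let $S_N=\{\sigma\in\mathbb R^N:|\sigma|^2=N\}$. We consider the Hamiltonian of the spherical mixed $p$-spin model with no external field and no $2$-spin term,
\[
H_N(\sigma)=\sum_{p\geq3}\frac{c_p^{1/2}}{N^{(p-1)/2}}\sum_{1\le i_1,\ldots,i_p\le N}g_{i_1,\ldots,i_p}\sigma_{i_1}\cdots\sigma_{i_p}.
\]
The $g$'s are independent standard Gaussians, $c_p\ge0$, $\sum c_p=1$ and $\sum2^pc_p<\infty$. Odd values of $p$ are allowed. These assumptions are in force throughout. The covariance of $H_N$ is $N\xi(\sigma^1\cdot\sigma^2/N)$, where $\xi(s)=\sum_{p\ge3}c_ps^p$.

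Let $\mathcal K$ be the set of finite measures on $[0,1]$ that have a nondecreasing density on $[0,1)$ and an atom of positive mass at $1$. By Chen--Sen \cite{CS} and Jagannath--Tobasco \cite{JT}, the maximum energy satisfies
\begin{equation}\label{CS}
\ME:=\lim_{N\to\infty}\max_{S_N}\frac{H_N}{N}=\min_{\nu\in\mathcal K}\mathcal Q(\nu),\qquad
\mathcal Q(\nu)=\frac12\Bigl(\int_0^1\xi'\,d\nu+\int_0^1\frac{dq}{\nu((q,1])}\Bigr),
\end{equation}
and the minimizer $\nu_P$ is unique. Auffinger and Chen \cite{AC} related $\nu_P$ to the geometry of the set
\[
\mathcal L(\eta)=\{\sigma\in S_N:H_N(\sigma)>N(\ME-\eta)\}.
\]
For even mixtures and any $\varepsilon,\eta>0$, they showed that with overwhelming probability $\mathcal L(\eta)$ contains exponentially many points whose overlaps lie in $[-\varepsilon,\varepsilon]$; see \cite[Proposition 2]{AC}. Huang and Sellke \cite{HS} extended this to all mixtures.

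We study the case $\varepsilon=0$. Define
\[
n_N(\eta)=\text{the largest number of pairwise orthogonal points in }\mathcal L(\eta).
\]
The results above and the Gram--Schmidt procedure give $n_N(\eta)\to\infty$ in probability. They do not determine its size, because small overlaps add up. For instance, the Gram matrix of $\alpha N$ independent uniform points has a Marchenko--Pastur spectrum, so making these points orthogonal moves them by a macroscopic distance.

\subsection{A Parisi formula for orthogonal frames}

For $1\le k\le N$, set
\[
\ME_{N,k}=\max\frac1{Nk}\sum_{j=1}^kH_N(\sigma^j),\qquad
\ME^-_{N,k}=\max\,\min_{1\le j\le k}\frac{H_N(\sigma^j)}N,
\]
where both maxima are over pairwise orthogonal $\sigma^1,\ldots,\sigma^k\in S_N$. Then $n_N(\eta)\ge k$ if and only if $\ME^-_{N,k}>\ME-\eta$. We fix $\alpha\in(0,1]$ and a sequence $k=k_N\le N$ with $k/N\to\alpha$.

To state the formula, let $\mathcal D$ be the set of nonnegative nondecreasing functions in $L^2(0,1)$. For an $N\times k$ matrix $A$, let $y_A\in\mathcal D$ be the step function that lists the $k$ singular values of $A$ on intervals of length $1/k$. Let $W_v$ be an $N\times k$ matrix with independent $\mathcal N(0,v/N)$ entries. There is a map $T_v:\mathcal D\to\mathcal D$, depending on $\alpha$, such that
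\begin{equation}\label{T}
y_{A_N}\to y\ \text{in }L^2\quad\Longrightarrow\quad\e\|y_{A_N+W_v}-T_vy\|_{L^2}\to0 .
\end{equation}
This is the theorem of Dozier and Silverstein \cite{DS}, combined with truncation and Mirsky's inequality. The map $T_v$ is the rectangular free convolution with a Gaussian matrix \cite{BG}. The transform $\mathsf g(\omega)=\int_0^1((T_vy)(x)^2-\omega)^{-1}dx$ solves
\[
\mathsf g=\int_0^1\Bigl(\frac{y(x)^2}{1+\alpha v\mathsf g}-(1+\alpha v\mathsf g)\omega+(1-\alpha)v\Bigr)^{-1}dx,\qquad\operatorname{Im}\omega>0 .
\]

Let $\mathcal U$ be the set of nonnegative, nondecreasing, right-continuous step functions on $[0,1)$ with finitely many steps. We write $d\xi'$ for $\xi''(s)\,ds$. For $\gamma\in\mathcal U$ and $1\le i\le n$, put
\[
a_i=\int_{(i-1)/n}^{i/n}d\xi',\qquad\ell_i=\int_{(i-1)/n}^{i/n}\gamma\,d\xi'.
\]
Given $u_1,\ldots,u_n\in\mathcal D$ with $u_i\le1$, define $y_0=0$ and $y_i=T_{a_i}(y_{i-1}+\ell_iu_i)$. Set
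\begin{equation}\label{Psi}
\Psi_\alpha^n(\gamma)=\sup_{u_1,\ldots,u_n}\Bigl(\int_0^1y_n\,dx-\frac12\sum_{i=1}^n\ell_i\int_0^1u_i^2\,dx\Bigr),\qquad
\Psi_\alpha(\gamma)=\lim_{n\to\infty}\Psi^n_\alpha(\gamma).
\end{equation}
The limit exists by Proposition \ref{prop:limit} below. In words, the singular values follow the free heat flow, they may be pushed outward at a quadratic cost, and the reward is their final mean. Finally, define
\[
\mathcal P_\alpha(\gamma)=\Psi_\alpha(\gamma)-\frac12\int_0^1s\gamma(s)\,d\xi',\qquad
\ME(\alpha)=\inf_{\gamma\in\mathcal U}\mathcal P_\alpha(\gamma).
\]

\begin{theorem}[Parisi's formula for frames]\label{thm1}
Let $k/N\to\alpha\in(0,1]$. For every $\varepsilon>0$ there is $K>0$ such that for all $N$,
\[
\p\Bigl(\ME(\alpha)-\varepsilon\le\ME^-_{N,k}\le\ME_{N,k}\le\ME(\alpha)+\varepsilon\Bigr)\ge1-Ke^{-N/K}.
\]
\end{theorem}

Taking $k=\lceil\alpha N\rceil$ locates the level at which orthogonal families of size $\alpha N$ appear.

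\begin{corollary}\label{cor1}
Let $\alpha\in(0,1]$ and $\eta>0$. If $\eta>\ME-\ME(\alpha)$, then $\p(n_N(\eta)\ge\alpha N)\ge1-Ke^{-N/K}$ for some $K>0$. If $\eta<\ME-\ME(\alpha)$, then $\p(n_N(\eta)\ge\alpha N)\le Ke^{-N/K}$ for some $K>0$.
\end{corollary}

\begin{remark}\label{rem:two}
For orthogonal bases, that is $k=N$, Theorem \ref{thm1} remains true with the same limit $\ME(1)$ if an independent $2$-spin term of any fixed strength is added to $H_N$; see the end of Section \ref{sec:bounds}. We do not treat $2$-spin terms when $\alpha<1$. They do matter there. For $\xi(s)=s^2$, the quantity $\ME_{N,k}$ is the mean of the top $k$ eigenvalues of a GOE matrix, so the loss of energy is of order $\alpha^{2/3}$, in contrast with Theorem \ref{thm2} below.
\end{remark}

\subsection{Two explicit regimes}

\subsubsection{Near the maximum energy}

To first order in $\alpha$, the cost of orthogonality is determined by the minimizer $\nu_P$ in \eqref{CS}. No assumption on the level of replica symmetry breaking is needed. For $\nu\in\mathcal K$, let
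\[
\kappa(\nu)=\frac14\int_0^1\frac{q\,dq}{\int_{(q,1]}s\,\nu(ds)}\in(0,\infty).
\]

\begin{theorem}\label{thm2}
As $\alpha\downarrow0$, we have $\ME(\alpha)=\ME-\kappa(\nu_P)\,\alpha+o(\alpha)$.
\end{theorem}

Together with Corollary \ref{cor1}, this answers the first question above.

\begin{corollary}[Orthogonal near maxima]\label{cor2}
For every $\varepsilon>0$ and all sufficiently small $\eta>0$, there is $K>0$ such that for all $N$,
\[
\p\Bigl((1-\varepsilon)\frac{\eta N}{\kappa(\nu_P)}\le n_N(\eta)\le(1+\varepsilon)\frac{\eta N}{\kappa(\nu_P)}\Bigr)\ge1-Ke^{-N/K}.
\]
\end{corollary}

As an example, take a mixture satisfying the one-step replica symmetry breaking criterion of \cite[Theorem 5]{AC}. There $\nu_P=(z\,ds+\delta_1)/\sqrt{(1+z)\xi'(1)}$, where $z>0$ solves $1/\xi'(1)=(1+z)z^{-2}\log(1+z)-1/z$. In this case
\[
\kappa(\nu_P)=\frac{\sqrt{(1+z)\xi'(1)}}{4z}\log\Bigl(1+\frac z2\Bigr).
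\]

\subsubsection{Pure models of large degree}

When $\xi(s)=s^p$, the quantity $\ME_{N,N}$ is, up to normalization, the largest sum of diagonal entries of a Gaussian symmetric tensor over all orthogonal changes of basis. It is known that $\ME\sim\sqrt{\log p}$ as $p\to\infty$; this follows from the explicit formula in \cite[Proposition 3]{CS}.

\begin{theorem}\label{thm3}
Let $\xi(s)=s^p$ and fix $\alpha\in(0,1]$. Then
\[
\lim_{p\to\infty}\frac{\ME(\alpha)}{\sqrt{\log p}}=\sqrt{1-\frac\alpha2}.
\]
In particular, $\ME(1)/\ME\to1/\sqrt2$.
\end{theorem}

\subsection{Earlier work and ideas of the proof}

Nearly orthogonal peaks were found in growing numbers by Chatterjee \cite{Cha}, Ding--Eldan--Zhai \cite{DEZ} and Chen--Handschy--Lerman \cite{CHL}, and on the sphere in \cite{AC,Su,HS}. Systems of a fixed number of spherical configurations with constrained overlaps were studied by Panchenko--Talagrand \cite{PT} and Ko \cite{Ko}; see also H.-B. Chen \cite{HBC}. In those settings orthogonality costs no energy. Here the number of configurations is proportional to $N$, and the orthogonality relations remove a fraction $\alpha/2$ of all degrees of freedom. We are not aware of an earlier formula in this regime. The usual cavity argument does not apply directly, since adding one coordinate adds about $\alpha N$ coupled spins.

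We regard a frame as a single configuration of a spin glass on the Stiefel manifold. The overlap of two frames is a $k\times k$ matrix $Q$, and the covariance of their energies is $N\sum_{i,j}\xi(Q_{ij})$. Following Guerra \cite{Gu} and Mourrat \cite{Mo}, we add a hierarchy of linear random fields. The main step shows that at most levels of the hierarchy, $Q$ is close to a deterministic multiple of the identity in the entrywise $\ell^4$ norm. One should not expect this in the Hilbert--Schmidt norm, as $k^2$ entries of size $N^{-1/2}$ are not negligible there. This is why we exclude the $2$-spin term.

That step takes the place of Panchenko's synchronization \cite{Pa}, which is the tool used in \cite{Mo}. It has two parts. Thermal fluctuations are bounded by the increments of a martingale of barycenters, in the spirit of stochastic localization \cite{El}. For the remaining fluctuations we condition on the sampled frame. The disorder then becomes strongly log-concave, so the Brascamp--Lieb inequality \cite{BL} applies, and by rotation invariance it does not matter which frame was sampled. Transitive symmetry was used for a different purpose by Sellke \cite{Se}.

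These estimates need no averaging over perturbation parameters. We may therefore choose the interpolation path adaptively, as Barbier and Macris \cite{BM} do in inference problems. This reduces the model to nested matrix integrals of the kind studied by Guionnet and Zeitouni \cite{GZ}. We compute their limit directly from the stochastic control representation of \cite{BD,AC15}.

Section \ref{sec:matrix} treats the matrix integrals and Section \ref{sec:overlap} the overlap matrix. Theorem \ref{thm1} is proved in Section \ref{sec:bounds}, and Theorems \ref{thm2} and \ref{thm3} in Section \ref{sec:regimes}.

\section{The Parisi functional for matrices}\label{sec:matrix}

For matrices with $k$ columns we write
\[
\la A,B\ra=\frac1k\tr A^TB,\qquad\|A\|_2=\la A,A\ra^{1/2},\qquad|A|=(A^TA)^{1/2},\qquad\|A\|_1=\frac1k\tr|A|,
\]
and $\|A\|$ is the operator norm. The gradient $\nabla$ of a function of a matrix is taken with respect to $\la\cdot,\cdot\ra$. Let $\mathcal V=\{U\in\mathbb R^{N\times k}:U^TU=I\}$, with its uniform probability measure $dU$. From now on $(W_v)_{v\ge0}$ is an $N\times k$ matrix Brownian motion whose entries have variance $v/N$. Unless stated otherwise, constants $C$ depend only on $\xi$.

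\subsection{Control representation}

Consider the terminal conditions
\[
\phi_\beta(Y)=\frac1{\beta Nk}\log\int_{\mathcal V}e^{\beta Nk\la Y,U\ra}dU,\qquad
\phi_\infty(Y)=\max_{U\in\mathcal V}\la Y,U\ra=\|Y\|_1 .
\]
Let $\gamma\in\mathcal U$ and $\beta\in(0,\infty]$. Put $\Phi(1,\cdot)=\phi_\beta$, and whenever $\gamma=m$ on $[s,s')$, define
\begin{equation}\label{rec}
\Phi(s,Y)=\frac1{mNk}\log\e\exp\Bigl(mNk\,\Phi\bigl(s',Y+W_{\xi'(s')-\xi'(s)}\bigr)\Bigr).
\end{equation}
For $m=0$ this is read as a plain expectation. Set
\[
\Psi_{N,\beta}(\gamma)=\Phi(0,0),\qquad\mathcal P_{N,\beta}(\gamma)=\Psi_{N,\beta}(\gamma)-\frac12\int_0^1s\gamma\,d\xi'.
\]
We drop the index $\beta$ when $\beta=\infty$. The next lemma is the matrix form of the representation in \cite{BD,AC15}.

\begin{lemma}\label{lem:control}
For an adapted square integrable process $u$, let $Y_s=W_{\xi'(s)}+\int_0^s\gamma u\,d\xi'$. Then
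\begin{equation}\label{control}
\Psi_{N,\beta}(\gamma)=\max_u\,\e\Bigl[\phi_\beta(Y_1)-\frac12\int_0^1\gamma\|u_s\|_2^2\,d\xi'\Bigr].
\end{equation}
The maximum is attained by a martingale $u$ with $\|u_s\|\le1$ and $u_1=\nabla\phi_\beta(Y_1)$.
\end{lemma}

\begin{proof}
For $s<1$, the function $\Phi$ is smooth in $Y$. By \eqref{rec}, its gradient is an average of gradients of $\phi_\beta$, so $\|\nabla\Phi\|\le1$. Away from the jumps of $\gamma$,
\[
\partial_s\Phi+\frac{\xi''}2\Bigl(\frac1N\Delta\Phi+\gamma\|\nabla\Phi\|_2^2\Bigr)=0,
\]
where $\Delta$ is the Euclidean Laplacian. By It\^o's formula, the expectation in \eqref{control} equals
\[
\Phi(0,0)-\frac12\e\int_0^1\gamma\|u_s-\nabla\Phi(s,Y_s)\|_2^2\,d\xi'.
\]
Hence the feedback control $u_s=\nabla\Phi(s,Y_s)$ is optimal. Differentiating the equation shows that it is a martingale. By Girsanov's theorem $Y_1$ has a density, so the convex function $\phi_\beta$ is a.s. differentiable at $Y_1$. Therefore $u_s\to\nabla\phi_\beta(Y_1)$ as $s\to1$.
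\end{proof}

We record two consequences. Since we may restrict \eqref{control} to $\|u\|\le1$,
\begin{equation}\label{lip}
|\mathcal P_{N,\beta}(\gamma)-\mathcal P_{N,\beta}(\gamma')|\le2\int_0^1|\gamma-\gamma'|\,d\xi'.
\end{equation}
Next, $\|Y_1\|_1\ge\la u_1,Y_1\ra$ whenever $\|u_1\|\le1$. So every martingale $u$ with $\|u\|\le1$ satisfies
\begin{equation}\label{mart}
\Psi_N(\gamma)\ge\e\la u_1,W_{\xi'(1)}\ra+\frac12\int_0^1\gamma\,\e\|u_s\|_2^2\,d\xi'.
\end{equation}
Equality holds for the optimal martingale, whose terminal value is the polar factor of $Y_1$ and lies in $\mathcal V$.

\subsection{The limit of the functional}

\begin{proposition}\label{prop:limit}
The limit in \eqref{Psi} exists. Moreover, for every $\beta<\infty$, we have $\mathcal P_N(\gamma)\to\mathcal P_\alpha(\gamma)$ uniformly over $\gamma\in\mathcal U$ with $\gamma\le\beta$.
\end{proposition}

\begin{proof}
Let $\Psi_N^n(\gamma)$ be the value of \eqref{control}, with terminal condition $\phi_\infty$, over controls that are constant on each interval $[(i-1)/n,i/n)$ and satisfy $\|u\|\le1$. Let $u$ be the optimal martingale of Lemma \ref{lem:control}. The function $\Gamma(s)=\e\|u_s\|_2^2$ is nondecreasing with values in $[0,1]$. Use the delayed control $u_{\lfloor ns\rfloor/n}$, and bound its terminal reward below by pairing with $u_1$. Comparing with the equality case of \eqref{mart} gives
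\begin{equation}\label{mesh}
0\le\Psi_N(\gamma)-\Psi^n_N(\gamma)\le\frac12\sum_{i=1}^n\ell_i\Bigl(\Gamma\bigl(\tfrac in\bigr)-\Gamma\bigl(\tfrac{i-1}n\bigr)\Bigr)\le\frac{\beta\xi''(1)}{2n}.
\end{equation}

By dynamic programming, $\Psi_N^n(\gamma)=V_0^N(0)$, where $V_n^N=\|\cdot\|_1$ and
\[
V^N_{i-1}(Y)=\max_{\|u\|\le1}\Bigl(\e V^N_i(Y+\ell_iu+W_{a_i})-\frac{\ell_i}2\|u\|_2^2\Bigr).
\]
By induction, $V_i^N$ and $\e V_i^N(\cdot+W_{a_i})$ are convex, $1$-Lipschitz for $\|\cdot\|_2$, and invariant under $O(N)\times O(k)$. Such functions are monotone under weak majorization of singular values. By Ky Fan's inequality, $y_{Y+\ell_iu}$ is weakly majorized by $y_Y+\ell_iy_u$. The two are equal when $u$ and $Y$ have the same ordered singular vectors. Thus the maximum may be restricted to such $u$.

Define $V_i$ on $\mathcal D$ by $V_n(y)=\int y$ and
\[
V_{i-1}(y)=\sup_{u\in\mathcal D,\,u\le1}\Bigl(V_i\bigl(T_{a_i}(y+\ell_iu)\bigr)-\frac{\ell_i}2\int u^2\Bigr),
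\]
so that $V_0(0)=\Psi_\alpha^n(\gamma)$. We claim that $y_{Y_N}\to y$ implies $V_i^N(Y_N)\to V_i(y)$. This is clear for $i=n$. If it holds for $i$, then \eqref{T} and the Lipschitz property show that $y_{Y_N}\to y$ implies $\e V_i^N(Y_N+W_{a_i})\to V_i(T_{a_i}y)$. The set $\{u\in\mathcal D:u\le1\}$ is compact in $L^2$ by Helly's theorem, and each of its elements is a limit of step functions of mesh $1/k$ in the set. The claim for $i-1$ follows.

Therefore $\Psi_N^n(\gamma)\to\Psi^n_\alpha(\gamma)$. The convergence is uniform over $\gamma\le\beta$, because $\Psi_N^n$ depends on $\gamma$ only through $(\ell_i)_{i\le n}$ and is $3/2$-Lipschitz in each $\ell_i$. Together with \eqref{mesh}, this proves both assertions.
\end{proof}

\section{Control of the overlap matrix}\label{sec:overlap}

For $U\in\mathcal V$, let $\sigma^j=\sqrt NUe_j$ and $\mathcal H(U)=\sum_{j\le k}H_N(\sigma^j)$. Then
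\[
\e\mathcal H(U)\mathcal H(U')=Nk\,\xi[U^TU'],\qquad\text{where}\quad\xi[Q]:=\frac1k\sum_{i,j\le k}\xi(Q_{ij}).
\]
Note that $\xi[I]=1$.

\subsection{The free energy with hierarchical fields}

Fix $\beta\in(0,\infty)$ and an integer $r\ge4$, and put $m_l=l/r$. Let $G_0,\ldots,G_{r-1}$ be $N\times k$ matrices with standard Gaussian entries, independent of each other and of $H_N$. Let $t\in[0,1]$, and let $v$ belong to the cone
\[
\mathcal C=\{v\in\mathbb R^r:0\le v_0\le\cdots\le v_{r-1}\}.
\]
With $v_{-1}=0$, define
\[
\lambda_l=\beta\sqrt{N(v_l-v_{l-1})},\qquad
\mathcal H_{t,v}(U)=\beta\sqrt t\,\mathcal H(U)+\sum_{l=0}^{r-1}\lambda_l\tr G_l^TU .
\]
Set
\[
X_{r-1}=\log\int_{\mathcal V}e^{\mathcal H_{t,v}(U)}dU,\qquad X_{l-1}=\frac1{m_l}\log\e_{G_l}e^{m_lX_l}\quad(1\le l\le r-1),
\]
and
\[
F(t,v)=\frac{\e X_0}{\beta Nk}-\frac\beta2(t+v_{r-1}).
\]

Let $\sP$ be the law of $(H_N,G_0,\ldots,G_{r-1},U)$ whose density with respect to $\p\otimes dU$ is
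\begin{equation}\label{density}
e^{\mathcal H_{t,v}(U)-X_{r-1}}\prod_{l=1}^{r-1}e^{m_l(X_l-X_{l-1})}=\exp\Bigl(\mathcal H_{t,v}(U)-\frac1r\sum_{l=0}^{r-1}X_l\Bigr).
\end{equation}
Write $\sE$ for its expectation, and let $\mathcal F_l$ be generated by $H_N,G_0,\ldots,G_l$. The left side of \eqref{density} shows that $(H_N,G_0)$ keeps its original law under $\sP$. It also shows that for $l\ge1$, given $\mathcal F_{l-1}$, the matrix $G_l$ has density $e^{m_l(X_l-X_{l-1})}$ with respect to the Gaussian measure. Put
\[
M_l=\sE[U\mid\mathcal F_l],\qquad\rho_l=\sE\|M_l\|_2^2,\qquad d_l=\rho_l-\rho_{l-1}=\sE\|M_l-M_{l-1}\|_2^2 .
\]
Then $0\le\rho_0\le\cdots\le\rho_{r-1}\le1$. The overlap matrix at level $l$ is $Q^l=U^TU'$, where $U'$ is a conditionally independent copy of $U$ given $\mathcal F_l$.

For $j\ge l$, the matrix of partial derivatives of $X_j$ in $G_l$ is $\lambda_lM_j$. Gaussian integration by parts against \eqref{density} therefore gives
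\begin{equation}\label{ibp}
\sE[fG_l]=\lambda_l\,\sE\Bigl[f\Bigl(U-\frac1r\sum_{j=l}^{r-1}M_j\Bigr)\Bigr]
\end{equation}
for every bounded function $f$ of $(H_N,G_0,\ldots,G_{l-1},U)$. Using \eqref{ibp} and the analogous identity for $H_N$, we obtain
\begin{equation}\label{der}
\partial_{v_l}F=-\frac\beta{2r}\rho_l,\qquad
\partial_tF=\frac{\sE\mathcal H(U)}{2\sqrt t\,Nk}-\frac\beta2=-\frac\beta{2r}\sum_{l=0}^{r-1}\sE\,\xi[Q^l]
\end{equation}
in the interior of $[0,1]\times\mathcal C$. The functions $F$, $\rho_l$ and $\sE\,\xi[Q^l]$ are continuous up to the boundary.

The following proposition is the main estimate of the paper. For $\delta>0$, let $v^\delta=(\delta,2\delta,\ldots,r\delta)$. In this section, $o(1)$ denotes a quantity that tends to $0$ as $N\to\infty$ for fixed $\beta,r,\delta$, uniformly over $t\in[0,1]$ and $v\in v^\delta+\mathcal C$. For such $v$ we have $\lambda_l\ge\beta\sqrt{N\delta}$.

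\begin{proposition}\label{prop:HJ}
For $t\in[0,1]$ and $v\in v^\delta+\mathcal C$,
\[
\Bigl|\partial_tF+\frac\beta{2r}\sum_{l=0}^{r-1}\xi(\rho_l)\Bigr|\le C\beta r^{-1/8}+o(1).
\]
\end{proposition}

\subsection{Proof of Proposition \ref{prop:HJ}}

We need three lemmas. For a $k\times k$ matrix $D$, let $[D]_4=(k^{-1}\sum_{i,j}D_{ij}^4)^{1/4}$, and let $D^{\circ3}$ be the entrywise cube. Thus $\la D^{\circ3},D\ra=[D]_4^4$. If $\|D\|\le2$, then every row of $D$ has Euclidean norm at most $2$. Consequently $A=D^{\circ3}$ satisfies
\begin{equation}\label{cube}
\frac1k\sum_{i,j}|A_{ij}|\le8,\qquad\|A\|_2\le8 .
\end{equation}

The law $\sP$ is invariant under the rotations
\begin{equation}\label{rot}
(H_N,(G_l),U)\mapsto(H_N\circ O^T,(OG_l),OU),\qquad O\in O(N).
\end{equation}
It is also invariant under simultaneous permutations of the columns of $U$ and of all the $G_l$.

\begin{lemma}\label{lem:lc}
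Let $(t,v)\in[0,1]\times\mathcal C$. Let $Z$ be a random variable invariant under \eqref{rot}. Suppose that for each fixed $U$, it is a linear functional of $(H_N,(G_l))$ with variance at most $\varsigma^2$ under $\p$. Then
\[
\sE e^{x(Z-\sE Z)}\le e^{x^2\varsigma^2/2},\qquad x\in\mathbb R.
\]
In particular, any $n$ such variables satisfy $\sE\max_{i\le n}|Z_i-\sE Z_i|\le\varsigma\sqrt{2\log(2n)}$.
\end{lemma}

\begin{proof}
By truncation we may assume that the mixture is finite. H\"older's inequality shows that each $X_l$ is a convex function of the Gaussian variables. For fixed $U$, the function $\mathcal H_{t,v}(U)$ is linear in them. By \eqref{density}, their conditional law given $U$ has a log-concave density with respect to the standard Gaussian measure.

The same is true after tilting by $e^{xZ}$. By the Brascamp--Lieb inequality \cite{BL}, the variance of $Z$ under every such tilt is at most $\varsigma^2$. Integrating twice in $x$ proves the bound conditionally on $U$. Since $O(N)$ acts transitively on $\mathcal V$, invariance under \eqref{rot} shows that $\sE[Z\mid U]$ does not depend on $U$.
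\end{proof}

The next lemma shows that the Gram matrix of the barycenter is nearly deterministic.

\begin{lemma}\label{lem:gram}
For $1\le l\le r-2$,
\[
\sE\,[M_{l-1}^TM_{l-1}-\rho_{l-1}I]_4^4\le24\sqrt{d_l}+o(1).
\]
\end{lemma}

\begin{proof}
Let $\Xi=r(G_{l+1}/\lambda_{l+1}-G_l/\lambda_l)$. Subtract the identities \eqref{ibp} for $l+1$ and $l$. For every bounded $\mathcal F_{l-1}$-measurable $k\times k$ matrix $A$, we get
\begin{equation}\label{ward}
\sE\la A,U^T\Xi\ra=\sE\la A,U^TM_l\ra=\sE\la A,M_l^TM_l\ra .
\end{equation}
In particular $\sE U^T\Xi=\sE M_l^TM_l$. By permutation invariance, this matrix has diagonal entries $\rho_l$ and equal off-diagonal entries. Its eigenvalues lie in $[0,1]$, so the off-diagonal entries are at most $1/k$ in absolute value. Lemma \ref{lem:lc} applies to each entry of $U^T\Xi$ with $\varsigma^2=2r^2/(\beta^2N\delta)$. Hence
\[
\sE\max_{i,j}|(U^T\Xi-\rho_lI)_{ij}|=o(1).
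\]
Take $D=M_{l-1}^TM_{l-1}-\rho_{l-1}I$ and $A=D^{\circ3}$. By \eqref{ward} and the first bound in \eqref{cube},
\[
\sE\la A,M_l^TM_l-\rho_lI\ra=o(1).
\]
On the other hand,
\[
\sE\|M_l^TM_l-\rho_lI-D\|_2\le2\sE\|M_l-M_{l-1}\|_2+d_l\le3\sqrt{d_l}.
\]
The second bound in \eqref{cube} now gives $\sE\la A,D\ra\le24\sqrt{d_l}+o(1)$.
\end{proof}

The last lemma controls the fluctuations of $U$ around its barycenter.

\begin{lemma}\label{lem:thermal}
Let $1\le l\le r-1$. Let $V$ be a random $N\times k$ matrix with $\|V\|\le1$ that is conditionally independent of $(G_l,\ldots,G_{r-1},U)$ given $\mathcal F_{l-1}$. Then
\[
\sE\,[V^T(U-M_{l-1})]_4^4\le8\sqrt{d_l}+o(1).
\]
\end{lemma}

\begin{proof}
Let $D=V^T(U-M_{l-1})$ and $A=D^{\circ3}$. By conditional independence, \eqref{ibp} remains valid when $f$ also depends on $V$. Therefore
\[
\frac1{\lambda_l}\sE\la A,V^TG_l\ra=m_l\,\sE\la A,V^TU\ra+\frac1r\sum_{j=l}^{r-1}\sE\la A,V^T(U-M_j)\ra .
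\]
Since $\sE[U\mid\mathcal F_j,V]=M_j$, the $j$th term of the sum equals
\[
\frac1k\sum_{a,b}\sE\operatorname{Cov}\bigl(D_{ab}^3,D_{ab}\mid\mathcal F_j,V\bigr).
\]
This is nonnegative because $x\mapsto x^3$ is increasing. With $\widetilde G=G_l-\lambda_lm_lM_{l-1}$, it follows that
\begin{equation}\label{th1}
\lambda_lm_l\,\sE[D]_4^4\le\sE\la A,V^T\widetilde G\ra\le\sE\,\psi_V(\widetilde G).
\end{equation}
Here $\psi_V(G)$ is the supremum of $\la A,V^TG\ra$ over all matrices $A$ satisfying \eqref{cube}.

The function $\psi_V$ is $8$-Lipschitz for $\|\cdot\|_2$, and $\psi_V(G)\le8\max_{a,b}|(V^TG)_{ab}|$. For fixed $V$ and a standard Gaussian matrix $G$, the entries of $V^TG$ have variance at most $1$. So $\e\psi_V(G)\le C\sqrt{\log(2k)}$.

Now condition on $\mathcal F_{l-1}$ and $V$. The logarithm of the density of $\widetilde G$ with respect to the standard Gaussian measure has Euclidean gradient $\lambda_lm_l(M_l-M_{l-1})$. By Talagrand's transport inequality and the Gaussian logarithmic Sobolev inequality, the squared quadratic Wasserstein distance to the standard Gaussian measure is at most the relative Fisher information; see \cite{OV}. Measured in the norm $\|\cdot\|_2$, that distance is therefore at most
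\[
\lambda_lm_l\,\sE\bigl[\|M_l-M_{l-1}\|_2^2\mid\mathcal F_{l-1}\bigr]^{1/2}.
\]
Thus $\sE\psi_V(\widetilde G)\le C\sqrt{\log(2k)}+8\lambda_lm_l\sqrt{d_l}$. Insert this in \eqref{th1} and use $\lambda_lm_l\ge\beta\sqrt{N\delta}/r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:HJ}]
Let $1\le l\le r-2$. Write $Q=Q^{l-1}=U^TU'$, $M=M_{l-1}$ and $\rho=\rho_{l-1}$. Then
\[
Q-\rho I=(U-M)^TU'+M^T(U'-M)+(M^TM-\rho I).
\]
Lemma \ref{lem:thermal} with $V=U'$ bounds the transpose of the first term. The second term has the law of $M^T(U-M)$, so Lemma \ref{lem:thermal} with $V=M$ applies. Lemma \ref{lem:gram} bounds the third term. Hence
\[
\sE[Q-\rho I]_4\le Cd_l^{1/8}+o(1).
\]
On $[-1,1]$ we have $|\xi'|\le\xi'(1)$. We also have $|\xi(x)|\le|x|^3$ there, because the mixture starts at $p=3$. Using $\|Q\|_2\le1$, $[Q-\rho I]_4\le2$ and H\"older's inequality,
\begin{align*}
|\xi[Q]-\xi(\rho)|&\le\frac{\xi'(1)}k\sum_i|Q_{ii}-\rho|+\frac1k\sum_{i\ne j}|Q_{ij}|^3\\
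&\le\xi'(1)[Q-\rho I]_4+[Q-\rho I]_4^2\le C[Q-\rho I]_4 .
\end{align*}
Since $\sum_ld_l\le1$, concavity gives $r^{-1}\sum_ld_l^{1/8}\le r^{-1/8}$. The two remaining matrices $Q^{r-2}$ and $Q^{r-1}$ contribute an error of at most $C\beta/r$ in \eqref{der}. This completes the proof.
\end{proof}

\section{Bounds for the maximum energies}\label{sec:bounds}

Define the free energy of frames by
\[
f_{N,\beta}=\frac1{\beta Nk}\e\log\int_{\mathcal V}e^{\beta\mathcal H(U)}dU=F(1,0)+\frac\beta2 .
\]

\subsection{Passing to zero temperature}

\begin{lemma}\label{lem:zero}
For $\beta\ge2$,
\begin{equation}\label{zero1}
f_{N,\beta}-\sqrt{\frac{2\log(2k)}N}\le\e\ME^-_{N,k}\le\e\ME_{N,k}\le f_{N,\beta}+\frac{C\log\beta}\beta .
\end{equation}
In addition, if $\gamma\in\mathcal U$ and $\gamma\le\beta$, then
\begin{equation}\label{zero2}
0\le\mathcal P_N(\gamma)-\mathcal P_{N,\beta}(\gamma)\le\frac{C\log\beta}\beta .
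\end{equation}
\end{lemma}

\begin{proof}
Take $(t,v)=(1,0)$, so that $U$ is a sample from the Gibbs measure. By permutation invariance and Jensen's inequality,
\[
\sE H_N(\sigma^j)=\frac1k\sE\mathcal H(U)\ge Nf_{N,\beta}.
\]
Lemma \ref{lem:lc}, applied to the $k$ variables $H_N(\sigma^j)$ with $\varsigma^2=N$, gives the first inequality in \eqref{zero1}. The second is trivial.

Let $\epsilon=\beta^{-2}$. By the volume bound, $\mathcal V$ is covered by at most $(3/\epsilon)^{Nk}$ operator norm balls of radius $\epsilon$ centered in $\mathcal V$. By transitivity, every such ball has measure at least $(\epsilon/3)^{Nk}$. On the ball around a maximizer, $\mathcal H/(Nk)$ differs from its maximum by at most
\[
\epsilon N^{-1/2}\sup_{|x|^2\le N}|\nabla H_N(x)|.
\]
The expectation of this quantity is at most $C\epsilon$ by Dudley's bound. This proves the third inequality.

The same argument gives
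\[
(1-\epsilon)\|Y\|_1-\beta^{-1}\log(3/\epsilon)\le\phi_\beta(Y)\le\|Y\|_1 .
\]
For $\|u\|\le1$ and $\gamma\le\beta$ we have $\e\|Y_1\|_1\le C\beta$ in \eqref{control}. So \eqref{zero2} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Let $L=2\xi''(1)(\ME+1)$ and $\mathcal U_L=\{\gamma\in\mathcal U:\int\gamma\,d\xi'\le L\}$. We shall prove that
\begin{equation}\label{goal}
\limsup_{N\to\infty}\e\ME_{N,k}\le\inf_{\mathcal U}\mathcal P_\alpha,\qquad
\liminf_{N\to\infty}\e\ME^-_{N,k}\ge\inf_{\mathcal U_L}\mathcal P_\alpha .
\end{equation}
Both $\ME_{N,k}$ and $\ME^-_{N,k}$ are $N^{-1/2}$-Lipschitz functions of the disorder. Theorem \ref{thm1} therefore follows from \eqref{goal} and Gaussian concentration. We also obtain
\begin{equation}\label{UL}
\ME(\alpha)=\inf_{\gamma\in\mathcal U_L}\mathcal P_\alpha(\gamma),
\end{equation}
which will be used in Section \ref{sec:regimes}. We establish \eqref{goal} in three steps.

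\medskip\noindent{\bf Step 1: A sum rule.}
Let $\theta(s)=s\xi'(s)-\xi(s)$, so that $d\theta=s\,d\xi'$. For $\mathbf s=(s_l)$ with $0\le s_0\le\cdots\le s_{r-1}\le1$, let
\[
\gamma_{\mathbf s}(s)=\frac\beta r\#\{l:s_l\le s\},\qquad\xi'(\mathbf s)=(\xi'(s_l))_l\in\mathcal C .
\]
Consider the recursion \eqref{rec} for $\gamma_{\mathbf s}$ with terminal condition $\phi_\beta$. On $[s_{r-1},1)$ we have $\gamma_{\mathbf s}=\beta$, so this interval only adds the constant $\beta(\xi'(1)-\xi'(s_{r-1}))/2$. The other intervals reproduce the definition of $X_0/(\beta Nk)$ at $(t,v)=(0,\xi'(\mathbf s))$. Hence
\[
\Psi_{N,\beta}(\gamma_{\mathbf s})=F(0,\xi'(\mathbf s))+\frac\beta2\xi'(1),\qquad
\mathcal P_{N,\beta}(\gamma_{\mathbf s})=F(0,\xi'(\mathbf s))+\frac\beta2+\frac\beta{2r}\sum_l\theta(s_l).
\]

Let $v(t)$ be a $C^1$ path in $v^\delta+\mathcal C$ with $v(0)=v^\delta+\xi'(\mathbf s)$ and $v(1)=v^\delta$. Write $\rho_l(t)$ for the value of $\rho_l$ at $(t,v(t))$. By \eqref{der}, a shift by $v^\delta$ changes $F$ by at most $\beta r\delta/2$. Differentiating $F(t,v(t))$ and using Proposition \ref{prop:HJ}, we get
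\begin{equation}\label{sum}
\Bigl|f_{N,\beta}-\mathcal P_{N,\beta}(\gamma_{\mathbf s})-\frac\beta{2r}\sum_l\int_0^1\bigl(-\dot v_l\rho_l-\xi(\rho_l)-\theta(s_l)\bigr)dt\Bigr|\le\epsilon_N,
\end{equation}
where $\epsilon_N=C\beta r^{-1/8}+\beta r\delta+o(1)$ does not depend on the path. Below we take the limits in the order $N\to\infty$, $\delta\to0$, $r\to\infty$, $\beta\to\infty$.

\medskip\noindent{\bf Step 2: The upper bound.}
Fix $\gamma\in\mathcal U$ and $\beta\ge\max(2,\sup\gamma)$. Choose $\mathbf s$ with $|\gamma-\gamma_{\mathbf s}|\le\beta/r$ on $[0,1)$, and use the straight path $-\dot v_l=\xi'(s_l)$. Since $\xi$ is convex on $[0,1]$, the integrand in \eqref{sum} is nonpositive. By \eqref{zero1}, \eqref{zero2} and \eqref{lip},
\[
\e\ME_{N,k}\le\mathcal P_N(\gamma)+\epsilon_N+\frac{C\beta}r+\frac{C\log\beta}\beta .
\]
Proposition \ref{prop:limit} gives the first inequality in \eqref{goal}.

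\medskip\noindent{\bf Step 3: The lower bound.}
Solve backward in time
\[
-\dot v_l(t)=\xi'\bigl(\rho_l(t,v(t))\bigr),\qquad v(1)=v^\delta .
\]
The right side is continuous, bounded, and takes values in $\mathcal C$. Extend it to all $v\in\mathbb R^r$ by projecting onto $\mathcal C$. Peano's theorem gives a solution on $[0,1]$, and this solution stays in $v^\delta+\mathcal C$. Define $\mathbf s$ by
\[
\xi'(s_l)=\int_0^1\xi'(\rho_l(t))\,dt .
\]
The integrand in \eqref{sum} now equals $\theta(\rho_l)-\theta(s_l)$. It is at least $s_l(\xi'(\rho_l)-\xi'(s_l))$, whose integral vanishes. Thus $f_{N,\beta}\ge\mathcal P_{N,\beta}(\gamma_{\mathbf s})-\epsilon_N$.

We check that $\gamma_{\mathbf s}\in\mathcal U_L$. For $\rho\in[0,1]$,
\[
\xi'(1)-\xi'(\rho)\le\xi''(1)(1-\rho)\le\xi''(1)(1-\xi(\rho)).
\]
Also $\sE\mathcal H(U)\le Nk\,\e\ME_{N,1}$, because $H_N$ keeps its law under $\sP$. By \eqref{der} and Proposition \ref{prop:HJ},
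\[
\int_0^1\gamma_{\mathbf s}\,d\xi'=\frac\beta r\sum_l\int_0^1\bigl(\xi'(1)-\xi'(\rho_l)\bigr)dt
\le2\xi''(1)\int_0^1\Bigl(\frac{\e\ME_{N,1}}{2\sqrt t}+\epsilon_N\Bigr)dt\le L,
\]
provided that $\epsilon_N\le1/2$ and $N$ is large.

The function $\gamma_{\mathbf s}$ depends on $N$, but it is bounded by $\beta$. Lemma \ref{lem:zero} and the uniformity in Proposition \ref{prop:limit} therefore give
\[
\e\ME^-_{N,k}\ge\inf_{\mathcal U_L}\mathcal P_\alpha-\epsilon_N-\frac{C\log\beta}\beta-o(1).
\]
This proves the second inequality in \eqref{goal}, and with it Theorem \ref{thm1}.\qed

\medskip
To justify Remark \ref{rem:two}, add a term $\sqrt{c_2/N}\sum g_{ij}\sigma_i\sigma_j$ to $H_N$. Its sum over any orthogonal basis is $\sqrt{c_2N}\sum_ig_{ii}$, so $\e\ME_{N,N}$ does not change. The proofs of Lemma \ref{lem:lc} and \eqref{zero1} did not use the absence of a $2$-spin term. Hence $\e\ME_{N,N}-\e\ME^-_{N,N}\to0$ in this case too, and Gaussian concentration applies as before.

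\section{Establishing the explicit regimes}\label{sec:regimes}

\subsection{Proof of Theorem \ref{thm2}}

We split $\mathcal P_N$ into the Parisi functional of a single sphere, in the form used in \cite{AC}, and the cost of steering a matrix Brownian motion toward $\mathcal V$.

Let $\gamma\in\mathcal U_L$. For $B>\int\gamma\,d\xi'$, put
\[
b(s)=B-\int_s^1\gamma\,d\xi',\qquad q(s)=\int_0^s\frac{d\xi'}{b^2}.
\]
The number $q(1)$ is continuous and decreasing in $B$, and it is at most $\xi'(1)/b(0)^2$. It tends to $\infty$ as $b(0)\downarrow0$, because $b(s)\le b(0)+\xi'(s)\sup\gamma$. So there is a unique $B$ with $q(1)=1$, and it satisfies
\begin{equation}\label{B}
B\le L+\sqrt{\xi'(1)}.
\end{equation}
We fix this $B$. Define $\tilde\gamma$ by $\tilde\gamma(q(s))=\gamma(s)$, and set
\[
\nu_\gamma=\tilde\gamma(q)\,dq+B^{-1}\delta_1\in\mathcal K,\qquad
\mathcal P_0(\gamma)=\frac12\Bigl(B+\int_0^1\frac{d\xi'}b-\int_0^1s\gamma\,d\xi'\Bigr).
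\]

\begin{lemma}\label{lem:split}
We have $\mathcal P_0(\gamma)\ge\mathcal Q(\nu_\gamma)$. Moreover, $\mathcal P_N(\gamma)=\mathcal P_0(\gamma)-\mathcal R_N(\gamma)$, where
\begin{equation}\label{R}
\mathcal R_N(\gamma)=\min_w\,\e\Bigl[\frac12\int_0^1\tilde\gamma\|w_q\|_2^2\,dq+\frac B2\bigl\||Z|-I\bigr\|_2^2\Bigr],\qquad Z=W_1+\int_0^1\tilde\gamma w\,dq .
\end{equation}
The minimum is over adapted square integrable processes $w$.
\end{lemma}

\begin{proof}
We have $db=\gamma\,d\xi'$ and $d(1/b)=-\gamma\,dq$. In particular $\nu_\gamma((q(s),1])=1/b(s)$, so
\[
2\mathcal Q(\nu_\gamma)=\int_0^1\gamma\,d\xi(q(s))+\frac{\xi'(1)}B+\int_0^1\frac{d\xi'}b .
\]
Integrating $d(qb-\xi'/b)=\gamma\,d(q\xi')$ gives $B-\xi'(1)/B=\int\gamma\,d(q\xi')$. The function
\[
h(s)=\xi(q(s))-q(s)\xi'(s)+\theta(s)
\]
is nonnegative by convexity, and it vanishes at $0$ and $1$. Therefore
\[
2\bigl(\mathcal P_0(\gamma)-\mathcal Q(\nu_\gamma)\bigr)=-\int\gamma\,dh=\int h\,d\gamma\ge0 .
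\]

For the second assertion, use the identity
\[
\|Y\|_1=\frac B2+\frac{\|Y\|_2^2}{2B}-\frac B2\bigl\||Y/B|-I\bigr\|_2^2
\]
and apply It\^o's formula to $\|Y_s\|_2^2/(2b(s))$. The expectation in \eqref{control} becomes
\[
\frac B2+\int_0^1\frac{d\xi'}{2b}-\e\Bigl[\frac12\int_0^1\gamma\|u-Y/b\|_2^2\,d\xi'+\frac B2\bigl\||Y_1/B|-I\bigr\|_2^2\Bigr].
\]
Put $w=bu-Y$; this is an invertible change of control. In the time variable $q$, the process $Y/b$ is a matrix Brownian motion plus the drift $\tilde\gamma w\,dq$. Denoting this Brownian motion again by $W$, we obtain \eqref{R} with $Z=Y_1/B$.
\end{proof}

\begin{lemma}\label{lem:expand}
For every $\gamma\in\mathcal U_L$, we have $0\le\mathcal P_0(\gamma)-\mathcal P_\alpha(\gamma)\le C\alpha$. If in addition $\nu_\gamma([0,1])\le K$, then
\[
|\mathcal P_0(\gamma)-\mathcal P_\alpha(\gamma)-\alpha\kappa(\nu_\gamma)|\le C_K\alpha^{3/2},
\]
where $C_K$ depends only on $K$ and $\xi$.
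\end{lemma}

\begin{proof}
By Proposition \ref{prop:limit}, $\mathcal R_N(\gamma)\to\mathcal P_0(\gamma)-\mathcal P_\alpha(\gamma)$. Let $\alpha_N=(k+1)/N$. The martingale $\Sigma_q=W_q^TW_q-qI$ satisfies $\e\|\Sigma_q\|_2^2=\alpha_Nq^2$. Taking $w=0$ in \eqref{R} gives $\mathcal R_N\le B\alpha_N/2$. With \eqref{B}, this proves the first assertion.

For the second, write $\kappa=\kappa(\nu_\gamma)$ and define
\[
D(q)=\frac4B+4\int_q^1s\tilde\gamma(s)\,ds,\qquad\Lambda_q=\int_0^q\frac{d\Sigma_s}{D(s)} .
\]
Then $\kappa=\int_0^1q\,dq/D(q)$, and $B$, $B^{-1}$, $D$, $D^{-1}$ are all bounded by $C_K$. It\^o's isometry gives
\[
\e\|\Lambda_q\|_2^2=2\alpha_N\int_0^q\frac{s\,ds}{D(s)^2},\qquad\e\la\Lambda_1,\Sigma_1\ra=2\alpha_N\kappa .
\]
By Fubini's theorem,
\begin{equation}\label{iso}
2\int_0^1q\tilde\gamma\,\e\|\Lambda_q\|_2^2\,dq+\frac2B\,\e\|\Lambda_1\|_2^2=\alpha_N\kappa .
\end{equation}

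We say that a random matrix is $O(x)$ if, for each $j$ and all large $N$, its operator norm has $L^j$ norm at most $C_{K,j}x$. Standard norm bounds for Gaussian and Wishart matrices give, uniformly in $s,q\in[0,1]$,
\begin{equation}\label{wish}
W_s^TW_q=\min(s,q)I+O(\sqrt\alpha).
\end{equation}
They also give $(\|\Sigma_1\|-4\sqrt\alpha)_+\to0$ in $L^2$. Since $\Sigma_q$ has the law of $q\Sigma_1$ and $\Lambda_q=\Sigma_q/D(q)-\int_0^q\Sigma\,d(1/D)$, we deduce that
\begin{equation}\label{Lam}
\Lambda_q=O(\sqrt\alpha),\qquad(\|\Lambda_1\|-C_K\sqrt\alpha)_+\to0\ \text{ in }L^2 .
\end{equation}
For any control $w$, write $A=\int_0^1\tilde\gamma w\,dq$ and $E=|Z|-I$. Then
\begin{equation}\label{E}
2E+E^2=Z^TZ-I=\Sigma_1+W_1^TA+A^TW_1+A^TA .
\end{equation}

\emph{Upper bound on $\mathcal R_N$.} Take $w_q=-2W_q\Lambda_q$, so that $A=O(\sqrt\alpha)$. Integration by parts gives
\[
\Sigma_1=\int_0^1D\,d\Lambda=\frac4B\Lambda_1+4\int_0^1q\tilde\gamma\Lambda_q\,dq .
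\]
By \eqref{wish} and \eqref{E}, it follows that $Z^TZ-I=4\Lambda_1/B+O(\alpha)$. Since $\|E\|\le\|Z^TZ-I\|$, this yields $E=2\Lambda_1/B+O(\alpha)$. Also, by \eqref{wish},
\begin{equation}\label{WL}
\e\|W_q\Lambda_q\|_2^2=q\,\e\|\Lambda_q\|_2^2+O(\alpha^{3/2}).
\end{equation}
Now \eqref{iso} shows that $\mathcal R_N\le\alpha_N\kappa+O(\alpha^{3/2})$.

\emph{Lower bound on $\mathcal R_N$.} Let $w$ correspond to the optimal control of Lemma \ref{lem:control}. Since $\mathcal R_N=O(\alpha)$, we have
\[
\e\|E\|_2^2=O(\alpha),\qquad\e\|A\|_2^2\le K\,\e\int_0^1\tilde\gamma\|w\|_2^2\,dq=O(\alpha).
\]
The fourth moments of $\|E\|_2$ and $\|A\|_2$ are bounded in $N$, because $Z=Y_1/B$ and $\|u\|\le1$. By \eqref{Lam}, therefore,
\[
\e|\la\Lambda_1,A^TA-E^2\ra|\le\e\,\|\Lambda_1\|\bigl(\|A\|_2^2+\|E\|_2^2\bigr)=O(\alpha^{3/2}).
\]
Combine this with \eqref{E} and the inequality $\frac B2\|E\|_2^2\ge2\la\Lambda_1,E\ra-\frac2B\|\Lambda_1\|_2^2$. We obtain
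\begin{equation}\label{term}
\frac B2\e\|E\|_2^2\ge2\alpha_N\kappa+2\e\la W_1\Lambda_1,A\ra-\frac2B\e\|\Lambda_1\|_2^2-O(\alpha^{3/2}).
\end{equation}
The It\^o product is $dW\,d\Sigma=\alpha_NW\,dq$. Hence
\[
\e[W_1\Lambda_1\mid(W_s)_{s\le q}]=W_q\Lambda_q+\alpha_NW_q\int_q^1\frac{ds}{D(s)},
\]
and the Cauchy--Schwarz inequality gives
\[
\e\la W_1\Lambda_1,A\ra=\int_0^1\tilde\gamma\,\e\la W_q\Lambda_q,w_q\ra\,dq+O(\alpha^{3/2}).
\]
Add the running cost to \eqref{term}, and use
\[
\tfrac12\|w_q\|_2^2+2\la W_q\Lambda_q,w_q\ra\ge-2\|W_q\Lambda_q\|_2^2 .
\]
By \eqref{WL} and \eqref{iso}, we conclude that $\mathcal R_N\ge2\alpha_N\kappa-\alpha_N\kappa-O(\alpha^{3/2})$. Letting $N\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{lem:split} and \eqref{CS}, $\mathcal P_0\ge\ME$ on $\mathcal U_L$. By \eqref{UL} and Lemma \ref{lem:expand}, for every $\alpha$,
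\[
\inf_{\mathcal U_L}\mathcal P_0\le\ME(\alpha)+C\alpha\le\ME+C\alpha .
\]
Hence $\inf_{\mathcal U_L}\mathcal P_0=\ME$.

We claim that if $\gamma_n\in\mathcal U_L$ and $\mathcal P_0(\gamma_n)\to\ME$, then the measures $\nu_n=\nu_{\gamma_n}$ have bounded mass and $\kappa(\nu_n)\to\kappa(\nu_P)$. Indeed, $\mathcal Q(\nu_n)\to\ME$ by Lemma \ref{lem:split}. This bounds $\nu_n([1/2,1])$, and hence the total mass, since the densities are nondecreasing. By \eqref{B}, the atoms $\nu_n(\{1\})$ are bounded away from zero. So any subsequential weak limit $\nu$ lies in $\mathcal K$, and along the subsequence $\mathcal Q(\nu_n)\to\mathcal Q(\nu)$ and $\kappa(\nu_n)\to\kappa(\nu)$ by dominated convergence. Uniqueness in \eqref{CS} forces $\nu=\nu_P$, which proves the claim.

Apply Lemma \ref{lem:expand} along one such sequence, with $\alpha$ fixed. This gives
\[
\ME(\alpha)\le\ME-\alpha\kappa(\nu_P)+C\alpha^{3/2}.
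\]
Conversely, use \eqref{UL} to pick $\gamma_\alpha\in\mathcal U_L$ with $\mathcal P_\alpha(\gamma_\alpha)\le\ME(\alpha)+\alpha^2$. The first part of Lemma \ref{lem:expand} shows that $\mathcal P_0(\gamma_\alpha)\to\ME$ as $\alpha\downarrow0$. The claim and the second part of the lemma then give
\[
\ME(\alpha)\ge\mathcal P_0(\gamma_\alpha)-\alpha\kappa(\nu_{\gamma_\alpha})-O(\alpha^{3/2})\ge\ME-\alpha\kappa(\nu_P)-o(\alpha).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

We bound $\ME(\alpha)$ from both sides in terms of a single matrix integral,
\[
J(\lambda)=\frac1{Nk}\log\e\,e^{\lambda Nk\|W_1\|_1}-\frac{\lambda^2}2,\qquad\lambda\ge0 .
\]
Let $\chi_N=\dim\mathcal V/(Nk)=1-(k+1)/(2N)$. It tends to $\chi=1-\alpha/2$.

\begin{lemma}\label{lem:J}
We have $J(\lambda)\ge\chi_N\log(1+\lambda)$ for $\lambda\ge0$, and $J(\lambda)\le\chi_N\log\lambda+C$ for $\lambda\ge1$, where $C$ is an absolute constant.
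\end{lemma}

\begin{proof}
Let $\e_\lambda$ denote expectation under the law of $W_1$ tilted by $e^{\lambda Nk\|W_1\|_1}$. In polar coordinates, $S=|W_1|$ has a density on the positive definite matrices proportional to
\[
e^{-\frac N2\tr(S-\lambda I)^2}\prod_ix_i^{N-k}\prod_{i<j}(x_i+x_j),
\]
where the $x_i$ are its eigenvalues. The two products form a symmetric log-concave function of the eigenvalues, and hence a log-concave function of $S$. By invariance, $\e_\lambda S=\bar xI$ for some $\bar x>0$. The Brascamp--Lieb inequality in dimension $k(k+1)/2$ gives
\[
\e_\lambda\|S-\bar xI\|_2^2\le\frac{k+1}{2N}=1-\chi_N .
\]
Gaussian integration by parts and the homogeneity of $\|\cdot\|_1$ give $\e_\lambda\|S\|_2^2=1+\lambda\bar x$. Therefore $\chi_N\le\bar x(\bar x-\lambda)\le1$. It follows that $\bar x\le1+\lambda$, and then that
\[
J'(\lambda)=\bar x-\lambda\ge\frac{\chi_N}{1+\lambda}.
\]
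Since $J(0)=0$, the lower bound follows.

For the upper bound, let $\epsilon=1/\lambda$. Szarek \cite{Sz} showed that the Grassmannians and the orthogonal groups have $\epsilon$-nets of size at most $C(C/\epsilon)^{\dim}$ in the operator norm, with $C$ absolute. A frame is a subspace together with an orthonormal basis of it, so the same bound holds for $\mathcal V$. Write $W_1=US$, and let $U'$ be a net point with $\|U-U'\|\le\epsilon$. Then $U^TU'+U'^TU\succeq(2-\epsilon^2)I$, so
\[
\la W_1,U'\ra\ge(1-\epsilon^2/2)\|W_1\|_1 .
\]
For each fixed $U'$, the variable $Nk\la W_1,U'\ra$ is centered Gaussian with variance $Nk$. Summing over the net gives
\[
J(\lambda)\le\chi_N\log\lambda+C+\frac{\lambda^2}2\bigl((1-\epsilon^2/2)^{-2}-1\bigr).
\]
The last term is bounded for $\lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
For $\gamma\equiv m$, the recursion \eqref{rec} gives $\mathcal P_N(\gamma)=J(m\sqrt p)/m+m/2$. Take $m=\sqrt{\chi\log p}$ and let $N\to\infty$. Lemma \ref{lem:J} yields $\ME(\alpha)\le(1+o(1))\sqrt{\chi\log p}$ as $p\to\infty$.

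For the lower bound, define $s_*$ by $s_*^{p-1}=(\log p)^{-2}$, and let $a=\xi'(s_*)=p(\log p)^{-2}$. Let $\gamma\in\mathcal U$ and $m=\gamma(s_*)$. By \eqref{lip} we may assume that $m>0$.

Consider the problem \eqref{control} on the shorter interval $[0,s_*]$, with the constant parameter $m$ and terminal condition $\phi_\infty$. Let $u$ be its optimal martingale, extended as a constant after $s_*$, and put $\Gamma(s)=\e\|u_s\|_2^2$. Then $\Gamma=1$ on $[s_*,1]$. The equality case of \eqref{mart} for the shorter problem gives
\[
\e\la u_1,W_{\xi'(1)}\ra=\frac{J(m\sqrt a)}m+\frac m2\int_0^{s_*}(1-\Gamma)\,d\xi'\ge\frac{J(m\sqrt a)}m+\frac12\int_0^1\gamma\,(1-\Gamma)\,d\xi' .
\]
Insert this martingale in \eqref{mart} for $\gamma$, use Lemma \ref{lem:J}, and let $N\to\infty$. Since $\gamma\ge m$ on $[s_*,1)$, we get
\[
\mathcal P_\alpha(\gamma)\ge\frac{\chi\log(1+m\sqrt a)}m+\frac m2\int_{s_*}^1(1-s)\,d\xi' .
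\]
The last integral equals $1-s_*^p-(1-s_*)a$, which tends to $1$ as $p\to\infty$. The first term is decreasing in $m$. So for $m\le1$ it is at least $\frac\chi2\log a$, which is much larger than $\sqrt{\log p}$. For $m\ge1$, uniformly in $m$,
\[
\mathcal P_\alpha(\gamma)\ge\frac{\chi\log a}{2m}+(1-o(1))\frac m2\ge(1-o(1))\sqrt{\chi\log p}.
\]
Taking the infimum over $\gamma$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AC15} A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335, 2015.

\bibitem{AC} A. Auffinger and W.-K. Chen. On the energy landscape of spherical spin glasses. \emph{Adv. Math.} 330, 2018. arXiv:1702.08906.

\bibitem{BM} J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174, 2019.

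\bibitem{BG} F. Benaych-Georges. Rectangular random matrices, related convolution. \emph{Probab. Theory Related Fields} 144, 2009.

\bibitem{BD} M. Bou\'e and P. Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26, 1998.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

\bibitem{Cha} S. Chatterjee. Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381, 2009.

\bibitem{HBC} H.-B. Chen. Free energy of spherical vector spin glasses. arXiv:2611.00710, 2026.

\bibitem{CHL} W.-K. Chen, M. Handschy and G. Lerman. On the energy landscape of the mixed even $p$-spin model. \emph{Probab. Theory Related Fields} 171, 2018.

\bibitem{CS} W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.} 350, 2017.

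\bibitem{DEZ} J. Ding, R. Eldan and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} 43, 2015.

\bibitem{DS} R. B. Dozier and J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. \emph{J. Multivariate Anal.} 98, 2007.

\bibitem{El} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.

\bibitem{Gu} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233, 2003.

\bibitem{GZ} A. Guionnet and O. Zeitouni. Large deviations asymptotics for spherical integrals. \emph{J. Funct. Anal.} 188, 2002.

\bibitem{HS} B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495, 2023.

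\bibitem{JT} A. Jagannath and I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. \emph{Comm. Math. Phys.} 352, 2017.

\bibitem{Ko} J. Ko. Free energy of multiple systems of spherical spin glasses with constrained overlaps. \emph{Electron. J. Probab.} 25, 2020.

\bibitem{Mo} J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.} 2, 2021.

\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.

\bibitem{Pa} D. Panchenko. The free energy in a multi-species Sherrington--Kirkpatrick model. \emph{Ann. Probab.} 43, 2015.

\bibitem{PT} D. Panchenko and M. Talagrand. On the overlap in the multiple spherical SK models. \emph{Ann. Probab.} 35, 2007.

\bibitem{Se} M. Sellke. Free energy subadditivity for symmetric random Hamiltonians. \emph{J. Math. Phys.} 64, 2023.

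\bibitem{Su} E. Subag. Free energy landscapes in spherical spin glasses. \emph{Duke Math. J.} 173, 2024. arXiv:1804.10576.

\bibitem{Sz} S. J. Szarek. Metric entropy of homogeneous spaces. \emph{Banach Center Publ.} 43, 1998.

\end{thebibliography}

\end{document}
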